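\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1: }}{\hfill$\blacksquare$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\He}{He}

\begin{document}
\title{Empirical Bayes Estimation for Convex Homogeneous Regularizers: Automatic Relevance Determination with Quadratically Many Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies empirical Bayes estimation of one regularization parameter in linear regression with $n$ samples, $m$ features, and known noise variance.
Yoshida and Watanabe conjectured that the marginal likelihood is quasiconcave for ridge, lasso, and group lasso. This property gives an explicit test for automatic relevance determination (ARD), and they asked which regularizers have it.
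We prove that every convex homogeneous regularizer with an isotropic prior has it when the design is standard Gaussian and $m\ge Cn^2$, where $C$ is an absolute constant.
The conclusion holds with high probability, simultaneously for all responses.
The order $n^2$ is optimal for this class: for lasso, every design of rank above $\sqrt{128m}$ has a response at which both quasiconcavity and the test fail.
We also prove that if a symmetric convex homogeneous regularizer gives quasiconcavity for all responses on one design of full column rank, then the norm defining it is within an absolute factor of a multiple of the Euclidean norm.
\end{abstract}

\section{Introduction}
The output of a regularized regression method, such as ridge, lasso~\cite{lasso}, or group lasso~\cite{glasso}, depends on its regularization parameter.
The empirical Bayes method regards the regularizer as a prior and selects the parameter with the largest marginal likelihood.
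The selected value can be infinite, in which case the coefficients are removed from the model.
This is the mechanism of automatic relevance determination (ARD)~\cite{mackay,tipping}.

For non-conjugate priors, the marginal likelihood is a high-dimensional integral whose shape is hard to determine.
Yoshida and Watanabe proved its quasiconcavity for lasso with one coefficient~\cite{YW18}, and for group lasso with three coefficients and whitened features~\cite{YW25}.
They also showed that, for any isotropic prior, quasiconcavity reduces ARD to a single inequality between the response and the design.
On the basis of experiments with Gaussian designs, they conjectured quasiconcavity for ridge, lasso, and group lasso, and they posed the problem of characterizing the regularizers that lead to it.

Related work gives sufficient conditions for pruning a single weight in sparse Bayesian learning~\cite{MLF}, and counts the solutions of the likelihood equations in Gaussian variance component models~\cite{GDP}.
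For ridge, the cross-validation loss can have several local minima, but it is quasiconvex when the spectrum of the design is nearly flat and the noise is moderate~\cite{SFUB}.
To our knowledge, no earlier theorem gives quasiconcavity of the marginal likelihood for general convex regularizers.

This study shows that the answer depends on the ratio of the number of features to the \emph{square} of the sample size.
Our contributions are as follows.
\begin{enumerate}
\item For every convex homogeneous regularizer, we prove that with high probability over a Gaussian design the marginal likelihood is quasiconcave for all responses, provided that an effective number of features exceeds $Cn^2$. In this regime we obtain the exact ARD condition. For responses of norm $O(\sqrt n)$, we also show that the estimator nearly equals that of a ridge model.
\item We prove that lasso requires $m\ge r^2/128$ on every design of rank $r$. Thus the order $n^2$ is optimal for this class, and the conjecture is false without a restriction on the design.
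\item For symmetric convex homogeneous regularizers and designs of full column rank, we prove that quasiconcavity for all responses forces the underlying norm to be Euclidean up to an absolute factor.
\end{enumerate}

\section{Problem Statement}
\subsection{Regularized Linear Regression Model}
We use the model of~\cite{YW25}, with response $y\in\R^n$, design $\Phi\in\R^{n\times m}$, and
\[
 y\mid w\sim\mathcal N(\Phi w,I),\qquad p(w\mid\lambda)\propto e^{-\lambda h(w)}.
\]
Throughout, a \emph{convex regularizer} is a convex function $h:\R^m\to[0,\infty)$ such that $e^{-h}$ is integrable and $h(aw)=|a|^\kappa h(w)$ for some fixed $\kappa\ge1$.
Equivalently, $h^{1/\kappa}$ is a norm.
Ridge, lasso, and group lasso are examples.
Let $\mu$ be the prior at $\lambda=1$, and let $V$ be its covariance matrix.
The prior is \emph{isotropic} if $V\propto I$.

We call $h$ \emph{symmetric} if the group of orthogonal maps preserving $h$ has no nontrivial invariant subspace.
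Invariance under permutations and sign changes is sufficient.
The nuclear norm and the sum of Euclidean norms over disjoint groups of equal size are also symmetric.
For symmetric $h$, the average of $vv^\tp$ over the orbit of $v$ is $\|v\|^2I/m$, so the prior is isotropic.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\varphi$ for the standard Gaussian density.
The letters $C,c$ denote positive absolute constants, and $C_B,c_B$ depend only on $B$. Their values may change between occurrences.

\subsection{Empirical Bayes Estimation}
By homogeneity, the marginal likelihood is
\begin{equation}\label{eq:Z}
 Z(\lambda)=\E_{w\sim\mu}\,\varphi\bigl(y-\lambda^{-1/\kappa}\Phi w\bigr),\qquad Z(\infty)=\varphi(y).
\end{equation}
The estimator $\hat\lambda$ maximizes $Z$ over $(0,\infty]$, and ARD occurs when $\hat\lambda=\infty$.
For isotropic priors, the test obtained in~\cite[Thm.~2]{YW25} under the assumption of quasiconcavity is
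\begin{equation}\label{eq:rule}
 \hat\lambda=\infty\iff\|\Phi^\tp y\|\le\|\Phi\|_F.
\end{equation}

\section{Main Theorems}
Section~\ref{sec:suff} gives a sufficient condition for quasiconcavity, and Section~\ref{sec:nec} gives necessary conditions.

\subsection{Empirical Bayes Estimator for Convex Regularizers}\label{sec:suff}
Let the rows of $\Phi$ be independent $\mathcal N(0,\Gamma)$ vectors, with $\Gamma$ positive definite. Define
\[
 A:=\Phi V\Phi^\tp,\qquad d:=\frac{\tr(\Gamma V)}{\lambda_{\max}(\Gamma V)}.
\]
The quantity $d$ is the effective number of features. It equals $m$ when $\Gamma=I$ and the prior is isotropic.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c$ with the following property.
Let $h$ be a convex regularizer, and suppose $d\ge Cn^2$.
With probability at least $1-e^{-c\sqrt d}$ over $\Phi$, for every $y\in\R^n$ the function $Z$ is quasiconcave and has the unique maximizer
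\begin{equation}\label{eq:main}
 \hat\lambda=\begin{cases}\infty&(\text{if }y^\tp Ay\le\tr A),\\ \lambda^*&(\text{if }y^\tp Ay>\tr A),\end{cases}
\end{equation}
where $\lambda^*$ is the only zero of $dZ/d\lambda$ in $(0,\infty)$.

Furthermore, let $\hat t\ge0$ maximize the density of $\mathcal N(0,I+tA)$ at $y$.
For each $B\ge1$, if $d\ge C_Bn^2$, then on the same event
\begin{equation}\label{eq:ridge}
 \bigl|\hat\lambda^{-2/\kappa}-\hat t\,\bigr|\le C_B\frac nd\,\hat t\qquad\text{whenever }\|y\|^2\le Bn.
\end{equation}
\end{theorem}

For isotropic priors, the branch condition in \eqref{eq:main} is exactly \eqref{eq:rule}.
Hence Conjecture~1 of~\cite{YW25} holds in this regime, and it extends to all convex regularizers.
If $h$ is scaled so that $V=I$, then $\hat t=1/\hat\lambda_{\rm ridge}$, and \eqref{eq:ridge} expresses each estimator through the ridge estimator.

We first normalize the problem.
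A distribution has Poincar\'e constant at most $C_P$ if $\Var f\le C_P\E\|\nabla f\|^2$ for all locally Lipschitz $f$.
The Kannan--Lov\'asz--Simonovits (KLS) theorem~\cite[Thm.~1.1]{BKL} states that every log-concave distribution has $C_P\le C\lambda_{\max}(\Cov)$.
Thus a suitable multiple $\tilde w$ of $\Gamma^{1/2}w$, $w\sim\mu$, has Poincar\'e constant at most $1$ and satisfies $N^2:=\E\|\tilde w\|^2=cd$.
Write $\Phi=G\Gamma^{1/2}$, where $G$ is standard Gaussian.
For fixed $G$, set
\[
 X:=G\tilde w/N,\qquad \Sigma:=\Cov X.
\]
The vector $X$ is even and log-concave, and $\Sigma$ is a positive multiple of $A$.
Let $\xi\sim\mathcal N(0,I_n)$ be independent of $X$.
Let $p(y,s)$ be the density of $\sqrt sX+\xi$, and let $p_0(y,s)$ be that of $\mathcal N(0,I+s\Sigma)$.
By \eqref{eq:Z}, $Z(\lambda)=p(y,s)$, where $s$ is a fixed multiple of $\lambda^{-2/\kappa}$.

Expand into homogeneous polynomials:
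\[
 e^{-z^\tp\Sigma z/2}\,\E e^{z^\tp X}=\sum_{k\ge0}P_k(z).
\]
Here $P_0=1$, $P_2=0$, and $P_k=0$ for odd $k$.
For an even integer $L$, we call an even log-concave $X$ \emph{$L$-regular} if the eigenvalues of $\Sigma$ lie in $[0.99,1.01]$ and
\begin{equation}\label{eq:reg}
 |P_k(z)|\le\Bigl(\frac{\|z\|^2}{4L}\Bigr)^{k/2}\qquad(z\in\mathbb C^n,\ 1\le k\le L).
\end{equation}

Theorem~\ref{thm:main} follows from four propositions.
Proposition~\ref{prop:reg} establishes regularity and is the only step that uses the randomness of $\Phi$.
Proposition~\ref{prop:comp} compares $p$ with $p_0$ on a bounded region.
Propositions~\ref{prop:curv} and~\ref{prop:loc} treat stationary points outside that region.

\begin{proposition}\label{prop:reg}
If $N\ge Cn$, then with probability at least $1-e^{-N/2}$ over $G$, the vector $X$ is $L$-regular for some $L\ge cN$.
\end{proposition}
\begin{proof}
The Poincar\'e inequality bounds the cumulant tensors of $\tilde w$ as operators. We turn these bounds into moment bounds for $P_k(z)$ as a polynomial in $G$. Appendix~\ref{app:reg} contains the full argument.
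\end{proof}

\begin{proposition}\label{prop:comp}
Let $B\ge1$, and let $X$ be $L$-regular with $L\ge C_Bn$. Then $\Delta:=\log(p/p_0)$ satisfies $\Delta(y,0)=\partial_s\Delta(y,0)=0$ and
\[
 |\partial_s^j\Delta(y,s)|\le C_Bn^2/L^2\qquad(j=0,1,2,\quad 0\le s\le B,\quad\|y\|^2\le Bn).
\]
\end{proposition}
\begin{proof}
We truncate the Edgeworth expansion at order $L$ and apply Fourier inversion. See Appendix~\ref{app:comp}.
\end{proof}

The closest precedent for these two propositions is the pointwise central limit theorem of Eldan and Klartag~\cite{EK}, which concerns projections of dimension $m^{c}$ for a small $c$.
Here we need dimension of order $\sqrt m$, together with derivatives in the scale.

For $s>0$, consider the posterior distribution of the fit $x=\sqrt sX$ given $y$. Write
\[
 \bar x:=\E[x\mid y],\qquad\delta:=y-\bar x,\qquad D:=\tr\Cov(x\mid y),\qquad F(s):=\log p(y,s).
\]
Thus $\delta$ is the residual, and $D=\operatorname{div}_y\bar x$ is the number of degrees of freedom of the fit.

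\begin{proposition}\label{prop:curv}
Let $X$ have a log-concave density. If $s>0$ and $F'(s)=0$, then
\[
 \delta^\tp\bar x=D\qquad\text{and}\qquad 4s^2F''(s)\le\|\delta\|^2-D.
\]
\end{proposition}
\begin{proof}
We apply a refined Poincar\'e inequality to the posterior. See Appendix~\ref{app:curv}.
\end{proof}

\begin{proposition}\label{prop:loc}
There are absolute constants $s_*,B_*$ with the following property. Let $X$ be $L$-regular with $L\ge Cn$, and let $F'(s)=0$ at some $s>0$.
If $s\ge s_*$, then $\|\delta\|^2<D$. If $s\le s_*$, then $\|y\|^2\le B_*n$.
\end{proposition}
\begin{proof}
We combine the convexity of $-\log p(\cdot,s)$ with entropy bounds for the posterior. See Appendix~\ref{app:loc}.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Prop.~\ref{prop:reg}. By the choice of $C$, the ratio $L/n$ exceeds any required constant.
Put $F_0=\log p_0$.
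In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$, set
\[
 b_i=\frac{\sigma_i}{1+s\sigma_i},\qquad u_i=\frac{y_i^2}{1+s\sigma_i},\qquad b=\min_ib_i.
\]
Then $2F_0'=\sum_ib_i(u_i-1)$ and $2F_0''=\sum_ib_i^2(1-2u_i)$. Since $b\le b_i\le1.03b$,
\begin{equation}\label{eq:gauss}
 F_0''+2bF_0'=-\frac12\sum_i\bigl\{b_i(2b-b_i)+2u_ib_i(b_i-b)\bigr\}\le-0.4\,nb^2.
\end{equation}

We claim that $F''<0$ at every zero $s\ge0$ of $F'$.
For $s\ge s_*$, this follows from Props.~\ref{prop:curv} and~\ref{prop:loc}.
For $0<s\le s_*$, we have $\|y\|^2\le B_*n$.
For $s=0$, the identity
\begin{equation}\label{eq:score}
 F'(0)=F_0'(0)=\tfrac12(y^\tp\Sigma y-\tr\Sigma)
\end{equation}
gives $\|y\|^2\le2n$.
In the last two cases $c\le b\le1.01$, so \eqref{eq:gauss} and Prop.~\ref{prop:comp} give $F''=F''+2bF'\le-cn+Cn^2/L^2<0$. This proves the claim.

Consequently $F'$ has at most one zero on $[0,\infty)$.
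If $F'(0)\le0$, then $F'<0$ on $(0,\infty)$.
If $F'(0)>0$, then $F'$ does have a zero, because $X$ has a bounded density and hence $p(y,s)\to0$ as $s\to\infty$.
Since $s$ decreases in $\lambda$, quasiconcavity and \eqref{eq:main} follow from \eqref{eq:score}.

To prove \eqref{eq:ridge}, let $s_0$ be the maximizer of $F_0$, which is unique by \eqref{eq:gauss}.
If $s_0=0$, then $F$ is also maximized at $0$.
Otherwise $F_0'(s_0)=0$ gives $\sum_iu_i\ge n/1.03$, so $s_0\le2B$.
We have $F_0''(s_0)\le-c_Bn$ and $|F_0'''|\le C_Bn$.
Hence, for $0<\eta\le c_B$,
\[
 \mp F_0'\bigl((1\pm\eta)s_0\bigr)\ge c_Bn\eta s_0.
\]
At the same two points, Prop.~\ref{prop:comp} with $4B$ in place of $B$ gives $|\partial_s\Delta|\le C_Bs_0n^2/d$.
For $\eta=C_Bn/d$, the function $F'$ therefore changes sign between them. Rescaling $s$ gives \eqref{eq:ridge}.
\end{proof}

\subsection{Necessary Conditions for Quasiconcavity}\label{sec:nec}
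The design is now deterministic and arbitrary.

\begin{theorem}\label{thm:nec}
Let $h$ be a symmetric convex regularizer, and let $\Phi$ have rank $r$.
\begin{enumerate}
\item If $h$ is the lasso regularizer and $r^2>128m$, then some $y$ satisfies $\|\Phi^\tp y\|<\|\Phi\|_F$ and $\sup_\lambda Z(\lambda)>Z(\infty)$. For this $y$, both quasiconcavity and \eqref{eq:rule} fail.
\item If $r=m$ and $Z$ is quasiconcave for every $y$, then, with an absolute constant $C$,
\[
 \max_{\|w\|=1}h(w)^{1/\kappa}\le C\min_{\|w\|=1}h(w)^{1/\kappa}.
\]
\end{enumerate}
\end{theorem}

For the $\ell_p$ norm, the ratio in part 2 is $m^{|1/p-1/2|}$.
Thus, for each fixed $p\in[1,\infty]$ other than $2$ and all large $m$, no design of full column rank gives quasiconcavity for all responses. In particular, whitening cannot restore it.
The exception is real: ridge with $\Phi=I$ is quasiconcave in every dimension, as \eqref{eq:gauss} shows.

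Multiplying $h$ by a constant only rescales $\lambda$, so we assume $V=I$.
The theorem follows from two bounds on the convex body $K:=\{w:h(w)\le m/\kappa\}$.

\begin{proposition}\label{prop:out}
Let $h$ be symmetric and $r\ge1$. Suppose that $Z\le Z(\infty)$ for every $y$ with $\|\Phi^\tp y\|<\|\Phi\|_F$. Then $\|v\|\le8m^{3/2}/r$ for all $v\in K$.
\end{proposition}
\begin{proof}
Moving the prior slightly toward a distant point of $K$ costs little relative entropy and improves the fit to a suitable response. See Appendix~\ref{app:out}.
\end{proof}

\begin{proposition}\label{prop:in}
Let $h$ be symmetric and $r=m$. If $Z$ is quasiconcave for every $y$, then $K$ contains the centered ball of radius $c\sqrt m$.
\end{proposition}
\begin{proof}
A response in a thin direction of $\Phi K$ makes the marginal likelihood fall and then rise as the prior widens. See Appendix~\ref{app:in}.
\end{proof}

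\medskip
\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Put $\tau=\lambda^{-1/\kappa}$ and
\[
 R(\tau):=\frac{Z(\lambda)}{Z(\infty)}=\E_\mu\exp\Bigl(\tau y^\tp\Phi w-\frac{\tau^2}2\|\Phi w\|^2\Bigr).
\]
As in~\cite[Prop.~5]{YW25}, $R(\tau)=1+\frac12(\|\Phi^\tp y\|^2-\|\Phi\|_F^2)\tau^2+O(\tau^3)$.
If $\|\Phi^\tp y\|<\|\Phi\|_F$, then $R$ initially falls below $1$, so quasiconcavity implies $R\le1$ everywhere.

For lasso, $h=\sqrt2\|\cdot\|_1$, and $K$ contains a vector of length $m/\sqrt2$.
The conclusion of Prop.~\ref{prop:out} would then give $r^2\le128m$. This proves part 1.
In part 2, the two propositions place $K$ between the balls of radii $c\sqrt m$ and $8\sqrt m$, which proves the claim.
\end{proof}

\section{Discussion}
\subsection{Sharpness of the Conditions}
For lasso with a standard Gaussian design, quasiconcavity for all responses holds with high probability if $m\ge Cn^2$, and fails almost surely if $128<m<n^2/128$.
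This determines the order of the transition but not its constant. The value of $C$ produced by our proof is very large.
The response in Thm.~\ref{thm:nec} depends on $\Phi$, so there is no conflict with the experiments of~\cite{YW25}, where responses were drawn at random.

Individual regularizers may need fewer features. For ridge, \eqref{eq:gauss} already applies with high probability when $m\ge Cn$.
Part 2 of Thm.~\ref{thm:nec} is a necessary condition, and we do not claim its converse.

\subsection{On the Application of Theorem~\ref{thm:main}}
Under the hypotheses of the theorem, ARD depends on the regularizer only through $V$, and it can be decided without evaluating $Z$.
When ARD does not occur, bisection on the sign of $dZ/d\lambda$ finds the global maximizer.

The KLS theorem is used only to express $N$ through $d$.
For product priors such as lasso, the required Poincar\'e inequality is classical.
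In general, the earlier bound $C_P\le C\log m\cdot\lambda_{\max}(\Cov)$ of~\cite{K23} gives the same theorem with $d/\log m$ in place of $d$.

\section{Conclusion}
We determined when ARD occurs for every convex homogeneous regularizer on Gaussian designs with at least $Cn^2$ effective features, and we showed that lasso requires this order.
For symmetric regularizers in this class and designs of full column rank, quasiconcavity for all responses requires a norm within an absolute factor of a multiple of the Euclidean norm.
The exact constant for lasso and the case of non-Gaussian random designs remain open here.

\appendices
\section{Proof of Prop.~\ref{prop:reg}}\label{app:reg}
Let $g,g_1,g_2,\dots$ be independent standard Gaussian vectors in $\R^m$, and let $q\ge2$. We use three standard facts.
\begin{itemize}
\item[(a)] Poincar\'e constant at most $1$ is preserved under products, and it implies $\|f-\E f\|_{L^q}\le Cq\|\nabla f\|_{L^q}$.
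\item[(b)] For a complex matrix $T$, Gaussian concentration gives $\|Tg\|_{L^q}\le\|T\|_F+C\sqrt q\|T\|_{\rm op}$.
\item[(c)] For complex matrices $T_i$ and independent standard normals $\gamma_i$, the noncommutative Khintchine inequality~\cite{Pisier} bounds $(\E\|\sum_i\gamma_iT_i\|_{S_q}^q)^{1/q}$ by $C\sqrt q$ times the larger $S_q$ norm of the block row and the block column formed by the $T_i$. Here $S_q$ is the Schatten norm.
\end{itemize}
We identify a homogeneous polynomial with its symmetric coefficient tensor, and $\langle\cdot,\cdot\rangle$ denotes the bilinear pairing of tensors.
A \emph{flattening} is a matrix obtained by splitting the indices of a tensor into two nonempty sets.

Let $w'\sim\mathcal N(0,\Cov\tilde w)$ be independent of $\tilde w$, and put $W=\tilde w+\mathrm iw'$.
Since $\Cov\tilde w\preceq I$, the pair $(\tilde w,w')$ has Poincar\'e constant at most $1$.
Also $\E WW^\tp=0$ and $\E\|W\|^2=2N^2$.
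Expand near the origin:
\[
 M(\theta):=\E e^{\theta^\tp W}=\sum_{k\ge0}M_k(\theta),\qquad\Lambda:=\log M=\sum_{k\ge4}\Lambda_k.
\]
Then $P_k(z)=N^{-k}M_k(G^\tp z)$.

\emph{Step 1: Cumulant tensors.}
Define the symmetric Appell tensors $a_j=a_j(W)$ by $e^{\theta^\tp W}/M(\theta)=\sum_j\langle a_j,\theta^{\otimes j}\rangle$.
For $j\ge1$ and a symmetric tensor $S$, we have $\E a_j=0$ and $\partial_{W_i}\langle a_j,S\rangle=\langle a_{j-1},S(e_i,\cdot)\rangle$.
Applying the Poincar\'e inequality $j$ times, and then duality, gives
\begin{equation}\label{eq:appell}
 \|\langle a_j,S\rangle\|_{L^2}\le2^{j/2}\|S\|_F,\qquad\|\E[\psi a_j]\|_F\le2^{j/2}\|\psi\|_{L^2}
\end{equation}
for every random variable $\psi\in L^2$.
Estimates of this form are central to recent work on the KLS conjecture: see the Song--Zhang criterion in~\cite[Sec.~3]{BKL}, and the use of Appell tensors in~\cite{BK}.

Differentiating $\Lambda$ gives $k\Lambda_k(e_i,\cdot)=\E[W_ia_{k-1}]$. Hence $\|\Lambda_k\|_F\le2^{k/2}N$.
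Next,
\[
 \Lambda(\theta+\theta')-\Lambda(\theta)-\Lambda(\theta')
 =\log\Bigl(1+\sum_{i,j\ge1}\langle\E[a_i\otimes a_j],\theta^{\otimes i}\otimes\theta'^{\otimes j}\rangle\Bigr).
\]
Define the norm of a power series in $(\theta,\theta')$ as $\sum_{i,j}5^{-i-j}\|T_{ij}\|_{\rm op}$, where $T_{ij}$ is the coefficient matrix of bidegree $(i,j)$.
This norm is submultiplicative, because multiplication corresponds to a Kronecker product followed by orthogonal projections onto symmetric tensors.
By \eqref{eq:appell}, the double sum has norm at most $(\sum_{i\ge1}(\sqrt2/5)^i)^2<1/2$. The logarithm therefore has norm below $1$.
Its $(i,j)$ coefficient is $\binom{i+j}i$ times a flattening of $\Lambda_{i+j}$.
Thus every flattening of $\Lambda_k$ has operator norm at most $5^k$.

\emph{Step 2: Independent Gaussian arguments.}
For a symmetric tensor $T$ of order $k$, put $[T]_q=\|T(g_1,\dots,g_k)\|_{L^q}$.
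Iterating (b) gives $[T]_q\le(C\sqrt q)^k\|T\|_F$.
For a product of polynomials, $[TT']_q\le[T]_q[T']_q$, since $(TT')(g_1,g_2,\dots)$ is an average of products of two independent factors.

Take $T=5^{-k}\Lambda_k$. By Step 1, its flattenings have $S_q$ norm at most $N^{2/q}$.
Let $T^{(j)}=T(g_1,\dots,g_j,\cdot)$.
A flattening of $T^{(j)}$ is a Gaussian series in $g_j$ whose block row and block column are flattenings of $T^{(j-1)}$.
We iterate (c), as in~\cite{HP}. For $j\le k-2$, it shows that the $S_q$ norm of each flattening of $T^{(j)}$ has $L^q$ norm at most $(C\sqrt q)^jN^{2/q}$.

Let $\alpha_j$ be the $L^q$ norm of $\|T^{(j)}\|_F$, so that $\alpha_0\le N$. By (b),
\[
 \alpha_j\le\alpha_{j-1}+(C\sqrt q)^jN^{2/q}\quad(1\le j\le k-1),\qquad[T]_q\le C\sqrt q\,\alpha_{k-1}.
\]
Hence $[T]_q\le C\sqrt qN+(C\sqrt q)^kN^{2/q}$.
Since $k\ge4$ and $N^{2/q}=q^{2/q}(N/q)^{2/q}\le3(1+N/q)$, we obtain
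\[
 [\Lambda_k]_q\le(C\sqrt q)^k(1+N/q).
\]
With $\zeta=1/(2C\sqrt q)$, submultiplicativity gives $\sum_j[M_j]_q\zeta^j\le\exp(\sum_k[\Lambda_k]_q\zeta^k)\le e^{1+N/q}$. Therefore
\begin{equation}\label{eq:Mj}
 [M_j]_q\le e^{1+N/q}(C\sqrt q)^j.
\end{equation}

\emph{Step 3: Equal Gaussian arguments.}
Fix an integer $1\le k\le N$, and choose an even $q$ with $N\le kq\le3N$.
Define the Hermite tensors by $e^{\theta^\tp g-\theta^\tp\theta/2}=\sum_j\langle\theta^{\otimes j},\He_j(g)\rangle/j!$.
Substituting $\theta=W$ and collecting the terms of degree $k$ in $e^{W^\tp g}$ gives
\begin{equation}\label{eq:wick}
 M_k(g)=\sum_{j+2l=k}\langle T_{j,l},\He_j(g)\rangle,\qquad T_{j,l}=\frac{\E[\psi_lW^{\otimes j}]}{j!},\qquad\psi_l=\frac{(W^\tp W/2)^l}{l!}.
\end{equation}
Apply (a) first to $\|W\|$ and then to $W^\tp W$, which has mean zero.
For $1\le l\le N$, this gives $\|W^\tp W\|_{L^{2l}}\le Cl(N+l)$, and hence $\|\psi_l\|_{L^2}\le(CN)^l$.

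The tensor $T_{j,l}$ is the term of degree $j$ in
\[
 \E[\psi_le^{\theta^\tp W}]=M(\theta)\sum_i\langle\E[\psi_la_i],\theta^{\otimes i}\rangle.
\]
By \eqref{eq:appell}, \eqref{eq:Mj}, and $N/q\le k$, we get $[T_{j,l}]_q\le C^kq^{j/2}N^l$.

For $j\ge1$, realize $g$ as $(g_1+\dots+g_j)/\sqrt j$. With $\theta=\sum_i\theta_i/\sqrt j$,
\[
 \E\Bigl[\prod_ie^{\theta_i^\tp g_i-\|\theta_i\|^2/2}\Bigm|g\Bigr]=e^{\theta^\tp g-\|\theta\|^2/2}.
\]
Comparing multilinear terms gives $\langle T,\He_j(g)\rangle=j^{j/2}\E[T(g_1,\dots,g_j)\mid g]$.
By Jensen's inequality, each summand in \eqref{eq:wick} has $L^q$ norm at most $C^k(kq)^{j/2}N^l$. Thus
\begin{equation}\label{eq:Mk}
 \|M_k(g)\|_{L^q}\le(C\sqrt N)^k.
\end{equation}

\emph{Step 4: Uniformity in the direction.}
We follow Barvinok's comparison of norms~\cite{Barvinok}.
In a finite-dimensional orthogonally invariant space of functions on the sphere, the sum of squares of an orthonormal basis is constant.
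Hence every $f$ in the space satisfies $\sup f^2\le\dim\cdot\int f^2$, for the uniform probability measure.

Apply this to $f(z)=M_k(G^\tp z)^{q/2}$. It is a real homogeneous polynomial of degree $kq/2$ in $n$ variables, so the dimension is at most $2^{n+kq/2}\le4^{kq}$.
For each unit $z$, the vector $G^\tp z$ is standard Gaussian. By \eqref{eq:Mk},
\[
 \E\sup_{\|z\|=1}|M_k(G^\tp z)|^q\le(C\sqrt N)^{kq}.
\]
By Markov's inequality, with probability at least $1-Ne^{-N}$ the supremum of $|M_k(G^\tp z)|$ is at most $(eC\sqrt N)^k$ for all $k\le N$.
Polarization extends this bound to complex unit vectors at the cost of a factor $(2e)^k$.
Thus $|P_k(z)|\le(C_0\|z\|^2/N)^{k/2}$ with an absolute $C_0\ge1$.
This gives \eqref{eq:reg} for the largest even $L\le N/(4C_0)$.

Finally, for a unit vector $u$, the variable $u^\tp\Sigma u$ is distributed as $g^\tp(\Cov\tilde w)g/N^2$, where $\Cov\tilde w\preceq I$ has trace $N^2$.
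Bernstein's inequality and a $1/4$-net give $\|\Sigma-I\|_{\rm op}\le0.01$, except with probability $2\cdot9^ne^{-cN^2}$.
For $N\ge Cn$, the two failure probabilities sum to at most $e^{-N/2}$.

\section{Proof of Prop.~\ref{prop:comp}}\label{app:comp}
Put
\[
 \chi(z)=\E\cos(z^\tp X),\qquad\tilde\chi(z)=e^{-z^\tp\Sigma z/2}\sum_{k\le L}P_k(\mathrm iz).
\]
These functions have the same Taylor coefficients through order $L$.
For real $z$, \eqref{eq:reg} and the bound $t^{k/2}e^{-0.49t}\le k^{k/2}$ give $|\tilde\chi(z)|\le2$.

Fix a real unit vector $u$, and write $\tilde\chi(\zeta u)=\sum_kc_k\zeta^k$.
On the circle $|\zeta|=\sqrt j$, where $j\le L$, this function is bounded by $2e^j$.
Cauchy's estimate gives $|c_k|\le2e^jj^{-k/2}$. Taking $j=k$ yields
\begin{equation}\label{eq:mom}
 \E(u^\tp X)^k=k!\,|c_k|\le2(e^2k)^{k/2}\qquad(2\le k\le L,\ k\text{ even}).
\end{equation}
Now take $j=L$. For real $\zeta$, the remainder of $\chi(\zeta u)$ after order $L-1$ is at most $|c_L||\zeta|^L$, and that of $\tilde\chi(\zeta u)$ is at most $\sum_{k\ge L}|c_k||\zeta|^k$.
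Hence $|\chi(z)-\tilde\chi(z)|\le6e^{-L}$ for real $z$ with $\|z\|\le e^{-2}\sqrt L$.

Fourier inversion gives
\begin{equation}\label{eq:fourier}
 p(y,s)=(2\pi)^{-n/2}\,\E_\xi\bigl[e^{-\mathrm i\xi^\tp y}\chi(\sqrt s\,\xi)\bigr].
\end{equation}
Define $\tilde p$ by replacing $\chi$ with $\tilde\chi$, and put $\Psi=p/p_0$ and $\tilde\Psi=\tilde p/p_0$.
In the stated region, $p_0\ge(2\pi)^{-n/2}e^{-C_Bn}$. Therefore, for $L\ge C_Bn$,
\begin{equation}\label{eq:close}
 |\Psi-\tilde\Psi|\le e^{C_Bn}\bigl\{6e^{-L}+3\Pr(B\|\xi\|^2>e^{-4}L)\bigr\}\le e^{-c_BL}.
\end{equation}

Let $J_s=I+s\Sigma$. Completing the square in the Gaussian integral for $\tilde p$ gives
\[
 \tilde\Psi=\sum_{k\le L}s^{k/2}\,\E_\xi P_k\bigl(J_s^{-1}y+\mathrm iJ_s^{-1/2}\xi\bigr).
\]
Only $k=0$ and even $k\ge4$ occur, so this is holomorphic in $s$ on the complex $1/4$-neighborhood of $[0,B]$.
There, $|s|^{1/2}\|J_s^{-1}y\|\le C_B\sqrt n$.
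Also $|s|^{1/2}\|J_s^{-1/2}\|_{\rm op}\le1.01$, because $|s\sigma_i|\le|1+s\sigma_i|$.
Since $\E\|\xi\|^k\le(n+k)^{k/2}$,
\[
 |\tilde\Psi-1|\le\sum_{4\le k\le L}\beta_k^k,\qquad\beta_k:=\frac{C_B\sqrt n+1.01\sqrt k}{2\sqrt L}.
\]
For $L\ge C_Bn$ we have $\beta_k\le0.6$, so the sum is at most $\sum_k\beta_k^4\,0.6^{k-4}\le C_Bn^2/L^2$.
By Cauchy's estimate, the first three derivatives of $\tilde\Psi$ on $[0,B]$ obey a bound of the same form.

It remains to pass to the derivatives of $\Psi$.
For $j\ge1$, the $j$th derivative of $\cos\sqrt t$ is a constant multiple of $\int_0^1(1-v^2)^{j-1}\cos(v\sqrt t)\,dv$.
On $t\ge0$ its modulus is therefore at most its value $j!/(2j)!$ at $0$.
By \eqref{eq:mom} and \eqref{eq:fourier}, $p$ is $C^3$ on $s\ge0$, with $|\partial_s^jp|\le C(2\pi)^{-n/2}n^3$ for $j\le3$.
Cauchy's estimate also gives $|\partial_s^j(1/p_0)|\le(2\pi)^{n/2}e^{C_Bn}$. Thus $|\Psi'''|\le e^{C_Bn}$.

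On $[0,B]$, apply the interpolation inequality
\[
 \|f^{(j)}\|_\infty\le C\bigl(\|f\|_\infty+\|f\|_\infty^{1-j/3}\|f'''\|_\infty^{j/3}\bigr)\qquad(j=1,2)
\]
to $f=\Psi-\tilde\Psi$. By \eqref{eq:close}, the right side is at most $e^{C_Bn-c_BL}\le C_BL^{-2}$ when $L/n$ is large.
Hence $\Psi-1$ and its first two derivatives are at most $C_Bn^2/L^2$ in modulus, and the same holds for $\Delta=\log\Psi$.
Finally, \eqref{eq:fourier} shows that $p$ and $\partial_sp$ at $s=0$ depend on $X$ only through $\Sigma$. So $\Delta$ and $\partial_s\Delta$ vanish there.

\section{Proof of Prop.~\ref{prop:curv}}\label{app:curv}
All expectations in this section are posterior expectations, and the variance of a vector means the sum of the variances of its coordinates.
Put $\tau=\sqrt s$ and $Q=x^\tp(y-x)$.
Differentiating the prior average of $\varphi(y-\tau X)$ gives
\[
 \tau\partial_\tau F=\E Q=\delta^\tp\bar x-D,\qquad(\tau\partial_\tau)^2F=\Var Q+\E Q-\E\|x\|^2.
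\]
The first identity gives $\delta^\tp\bar x=D$ at a stationary point.

We use the inequality
\begin{equation}\label{eq:var}
 \Var Q\le\|\E\nabla Q\|^2+\tfrac12\Var(\nabla Q),
\end{equation}
which comes from the method of~\cite{CFM}; see also~\cite{Harge}. We recall its proof.
We may assume that the prior density is smooth and positive, by convolving it with a narrow Gaussian and passing to the limit.
The posterior potential then has Hessian at least $I$, so its Poincar\'e constant is at most $1$.
Let $\mathcal L$ be its diffusion generator. For $u\in C_c^\infty$, Bochner's identity gives
\[
 \E(\mathcal Lu)^2\ge\E\|\nabla^2u\|_F^2+\E\|\nabla u\|^2\ge2\Var(\nabla u)+\|\E\nabla u\|^2.
\]
The functions $\mathcal Lu$ are dense among the mean-zero functions in $L^2$~\cite{CFM}. Hence
\[
 \Var Q=\sup_u\bigl\{2\E[\nabla Q^\tp\nabla u]-\E(\mathcal Lu)^2\bigr\}.
\]
Completing the square separately in the mean and the centered part of $\nabla u$ proves \eqref{eq:var}.

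Since $\nabla Q=y-2x$, at a stationary point we get
\[
 \Var Q\le\|\delta-\bar x\|^2+2D=\|\delta\|^2+\|\bar x\|^2.
\]
There we also have $(\tau\partial_\tau)^2F=4s^2F''$. Subtracting $\E\|x\|^2=\|\bar x\|^2+D$ completes the proof.

\section{Proof of Prop.~\ref{prop:loc}}\label{app:loc}
Fix $s=\tau^2$, and put $U(y)=\log\{p(0,s)/p(y,s)\}$.
This function is even, and it is convex by Pr\'ekopa's theorem.
Its gradient is $\delta$ and its Hessian is $I-\Cov(x\mid y)$.
Thus $0\preceq\nabla^2U\preceq I$ and $D\le n$.
For any $y'$, with $\delta'=\nabla U(y')$, the standard inequality for convex functions with $1$-Lipschitz gradient reads
\begin{equation}\label{eq:smooth}
 U(y')\ge U(y)+\delta^\tp(y'-y)+\tfrac12\|\delta'-\delta\|^2.
\end{equation}
Taking the base point to be $0$ gives $U\ge\frac12\|\nabla U\|^2$ everywhere.
At the stationary point, $\delta^\tp y=D+\|\delta\|^2$ by Prop.~\ref{prop:curv}. Taking $y'=0$ therefore gives
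\begin{equation}\label{eq:U}
 \tfrac12\|\delta\|^2\le U(y)\le D+\tfrac12\|\delta\|^2.
\end{equation}

(A) \emph{A lower bound for the prior density.}
Let $f$ be the density of $X$, which is largest at $0$, and let $\Omega=\{f\ge e^{-20n}f(0)\}$.
We claim that this convex set contains the centered ball of radius $\sqrt n$.
Since $\sqrt{f(0)f(x)}\le f(x/2)$,
\[
 \Pr(X\notin\Omega)\le e^{-10n}\int\sqrt{f(0)f}\le2^ne^{-10n}\le e^{-9n}.
\]
If the claim fails, there is a unit vector $u$ with $u^\tp x\le\sqrt n$ on $\Omega$.
At $y_1=5\sqrt n\,u$ we would then have
\[
 (2\pi)^{n/2}p(y_1,1)\le e^{-8n}+e^{-9n}<e^{-7n}.
\]
However, $(2\pi)^{n/2}p_0(y_1,1)\ge2.01^{-n/2}e^{-25n/3.98}\ge e^{-6.7n}$, and Prop.~\ref{prop:comp} gives $|\Delta(y_1,1)|\le0.1$.
This contradiction proves the claim.

(B) \emph{Large $s$.}
Let $\tau\ge58$ and $\|y'\|\le\tau\sqrt n/2$.
Since $\Pr(\|\xi\|\le2\sqrt n)\ge3/4$, part (A) gives
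\begin{equation}\label{eq:low}
 p(y',s)=\tau^{-n}\E f\bigl((y'-\xi)/\tau\bigr)\ge\tau^{-n}f(0)e^{-21n}.
\end{equation}
As $p(0,s)\le\tau^{-n}f(0)$, we get $U(y')\le21n$, and so $\|\delta'\|\le7\sqrt n$.
Insert the lower bound of \eqref{eq:U} into \eqref{eq:smooth} to obtain $U(y')\ge\delta^\tp(y'-\delta')-D$.
Choose $y'$ of length $\tau\sqrt n/2$ in the direction of $\delta$. Then
\begin{equation}\label{eq:delta}
 \|\delta\|\le\frac{22\sqrt n}{\tau/2-7}\le\sqrt n.
\end{equation}
Now \eqref{eq:U} gives $U(y)\le2n$. With \eqref{eq:low} at $y'=0$, this yields $p(y,s)\ge\tau^{-n}f(0)e^{-23n}$.

The posterior density of $x$ is therefore at most $(2\pi)^{-n/2}e^{23n}$, so its entropy is at least $\frac n2\log2\pi-23n$.
The entropy is also at most $\frac n2\log(2\pi eD/n)$. Hence $D\ge e^{-47}n$.
By \eqref{eq:delta}, $\|\delta\|^2<D$ once $s$ is at least an absolute constant $s_*$.

(C) \emph{Bounded $s$.}
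Let $s\le s_*$.
Jensen's inequality gives $p(0,s)\ge\varphi(0)e^{-s\tr\Sigma/2}$.
By \eqref{eq:U}, the relative entropy of the posterior with respect to the prior is
\[
 \log\frac{\varphi(0)}{p(0,s)}+U(y)-\frac{\|\delta\|^2+D}2\le\frac{s\tr\Sigma+D}2\le Cn.
\]
By \eqref{eq:mom}, $\E(u^\tp X)^{2n}\le C^n\E(u^\tp\xi)^{2n}$ under the prior.
Averaging over $u$ gives $\E\|X\|^{2n}\le(C_1n)^n$.
The variational formula for relative entropy then gives
\[
 \E\Bigl[\log\Bigl(1+\bigl(\|X\|^2/(C_1n)\bigr)^n\Bigr)\Bigm|y\Bigr]\le Cn+\log2.
\]
By Markov's inequality, the posterior of $X$ gives mass at least $3/4$ to a centered ball of radius $C\sqrt n$.
The posterior is log-concave, so Borell's lemma~\cite{Borell} bounds its second moment by a constant times the squared radius.
Thus $\E[\|X\|^2\mid y]\le C_2n$, with $C_2$ absolute.

The function $H(y)=\|y\|^2/2-U(y)$ is convex and even, vanishes at $0$, and has gradient $\bar x$. Therefore
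\[
 H(y)\le y^\tp\bar x=\|\bar x\|^2+D\le C_2sn.
\]
Set $B_*=3(1+s_*)(C_2+3)$, and suppose that $\|y\|^2>B_*n$.
Let $y'$ be the point of the segment from $0$ to $y$ with $\|y'\|^2=B_*n$.
If $L/n$ is large, Prop.~\ref{prop:comp} with $B=B_*$ gives $|\Delta(y',s)|\le s$ and $|\Delta(0,s)|\le s$. Then
\[
 H(y)\ge H(y')\ge\tfrac12y'^\tp\{I-(I+s\Sigma)^{-1}\}y'-2s\ge\frac{sB_*n}{3(1+s_*)}-2s>C_2sn,
\]
which is a contradiction.

\section{Proof of Prop.~\ref{prop:out}}\label{app:out}
Rescale $\Phi$ so that $\|\Phi\|_F=1$.
By continuity, $R\le1$ whenever $\|\Phi^\tp y\|\le1$.
Fix $v\in K$ and $0<\epsilon\le1/2$, and let $\nu$ be the law of $(1-\epsilon)w+\epsilon v$ for $w\sim\mu$.
Homogeneity gives $\E_\mu h=m/\kappa$, so convexity gives $\E_\nu h\le\E_\mu h$. Hence
\[
 \mathrm{KL}(\nu\|\mu)=-m\log(1-\epsilon)+\E_\nu h-\E_\mu h\le2\epsilon m.
\]
The variational formula for relative entropy, together with $V=I$, gives
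\[
 0\ge\log R(\tau)\ge\tau\epsilon\,y^\tp\Phi v-\frac{\tau^2}2\bigl(1+\epsilon^2\|\Phi v\|^2\bigr)-2\epsilon m.
\]
Let $\Pi$ be the orthogonal projection onto the row space of $\Phi$.
If $\Pi v\ne0$, choose $y$ with $\Phi^\tp y=\Pi v/\|\Pi v\|$ and maximize over $\tau$. This gives
\[
 \epsilon\|\Pi v\|^2\le4m\bigl(1+\epsilon^2\|\Phi v\|^2\bigr),
\]
which is also true if $\Pi v=0$.
Average over the orbit of $v$, and put $t=\|v\|/\sqrt m$. We obtain $\epsilon rt^2\le4m(1+\epsilon^2t^2)$.
If $t\ge2$, the choice $\epsilon=1/t$ gives $t\le8m/r$. If $t<2$, this bound holds because $r\le m$.

\section{Proof of Prop.~\ref{prop:in}}\label{app:in}
By restricting $y$ to the column space, we may assume that $\Phi$ is an invertible $m\times m$ matrix.
Rescale it so that the density $f$ of $\Phi w$, $w\sim\mu$, satisfies $f(0)=(2\pi)^{-m/2}$.
Let $a\sqrt m$ be the radius of the largest centered ball in $\Phi K$.
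There is a unit vector $u$ with $|u^\tp x|\le a\sqrt m$ on $\Phi K$. By homogeneity and Young's inequality,
\[
 |u^\tp\Phi w|\le a\sqrt m\,\bigl(\kappa h(w)/m\bigr)^{1/\kappa}\le a\sqrt m\,\bigl(1+h(w)/m\bigr).
\]

Suppose that $a\le1/60$. Put $\eta=1/(12a)\ge5$ and $y=\eta\sqrt m\,u$, so that $6y^\tp\Phi w\le(m+h(w))/2$.
We have $\E_\mu e^{h/2}=2^{m/\kappa}\le2^m$ and $f\le f(0)$. The Cauchy--Schwarz inequality gives
\[
 R(3)^2\le\E_\mu e^{6y^\tp\Phi w}\;\E_\mu e^{-9\|\Phi w\|^2}\le e^{m/2}\,2^m\,18^{-m/2}<1.
\]
Now let $\tau=(\eta+2)/a=12\eta(\eta+2)$.
With probability at least $3/4$, the point $(y-\xi)/\tau$ lies in $\Phi K$, where $f\ge e^{-m}f(0)$.
Since $R(\tau)=\tau^{-m}\E f((y-\xi)/\tau)/\varphi(y)$,
\[
 \log R(\tau)\ge m\bigl\{\eta^2/2-\log(12\eta(\eta+2))-2\bigr\}>0.
\]
As $R(0+)=1$ and $\tau>3$, this contradicts quasiconcavity. Hence $a>1/60$.

The support function $\sigma_K(v)=\max_{w\in K}v^\tp w$ therefore satisfies $\sigma_K(v)\ge\sqrt m\,\|(\Phi^{-1})^\tp v\|/60$.
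For a unit vector $v$, average the square of this inequality over the orbit of $v$, and apply the arithmetic--geometric mean inequality to the squared singular values:
\[
 \sigma_K(v)^2\ge\frac{\|\Phi^{-1}\|_F^2}{3600}\ge\frac{m\,|\det\Phi|^{-2/m}}{3600}.
\]
The slicing theorem~\cite{KL} states that a log-concave density on $\R^m$ with identity covariance is bounded by $C^m$.
Applied to $\mu$, it gives $|\det\Phi|\,f(0)\le C^m$.
Thus $\sigma_K(v)\ge c\sqrt m$ for all unit $v$, which proves the proposition.

\end{document}
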